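\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\map}{\mathcal{L}}
\newcommand{\train}{\mathcal{S}}
\newcommand{\er}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\rk}{rk}

\title{Training with classical low-discrepancy sequences\\ brings back the curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-discrepancy sequences are recommended in place of random points as training sets for neural networks. We show that on the Barron classes, the standard setting in which networks avoid the curse of dimensionality, the classical sequences bring the curse back. Given the first $N$ Sobol points in dimension $d$, no algorithm has a worst-case generalization error below $N^{-s/d_*-o(1)}$, where $s$ is the smoothness and $d_*\sim d/\log_2d$. Random points give $N^{-1/2-s/d+o(1)}$. The best exponent that digital nets can reach has exact order $1/\log d$, and linearly scrambled Sobol points reach this order. Nested scrambling yields the exponent $1/4+O(s/d)$. The cause is algebraic structure, and we prove that other low-discrepancy sets attain the optimal exponent.
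\end{abstract}

\section{Introduction}
Many tasks in scientific computing require a cheap surrogate $\map^*$ for a map $\map:[0,1]^d\to\R$ that is expensive to evaluate, such as an observable of a parametric PDE. The surrogate, often a neural network, is fitted to the values of $\map$ on a \emph{training set} $\train$ of $N$ points. Since the data come from simulations, the user chooses $\train$ and would like to know which choice generalizes best.

Mishra and Rusch \cite{MR} advocate \emph{low-discrepancy sequences}, naming those of Sobol, Halton, Owen and Niederreiter. From the Koksma--Hlawka inequality they obtain
\begin{equation}\label{eq:MR}
|\er_G-\er_T|\le C\,V_{HK}(|\map-\map^*|)\,\frac{(\log N)^d}{N},
\end{equation}
where $\er_G$ and $\er_T$ are the generalization and training errors and $V_{HK}$ is the Hardy--Krause variation. They compare this with the familiar bound $O(N^{-1/2})$ for random points, and they report clear gains in experiments with Sobol points. Two questions remain.
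\begin{itemize}
\item A comparison of upper bounds does not say which training set is better. How accurately can the maps that suit neural networks be learned from each?
\item As noted in \cite{MR}, a single ReLU neuron can have infinite variation when $d\ge3$. Is this a weakness of the estimate \eqref{eq:MR}, or of the points?
\end{itemize}

Later work has given stronger upper bounds for very smooth maps with variables of decaying importance, together with the required control of the network \cite{LMRS,KKNS,DFZ}. In the other direction, lattice points are known to have defects. They lie on few hyperplanes \cite{Mar,PS}, and for the recovery of functions of mixed smoothness they lose half of the optimal rate \cite{BKUV}. We know of no analogue of the hyperplane defect for Sobol points.

The natural test is the \emph{Barron class} $\B^s$, the model class of maps that networks approximate at a rate independent of $d$ \cite{Bar}. Voigtlaender \cite{Voi} showed that optimal training sets give the error $N^{-1/2-s/d}$ on it, up to logarithms. Our purpose is to find out what the standard training sets give. The answers are collected in table \ref{tab:main}. By the \emph{curse of dimensionality} we mean that the convergence exponent tends to zero as $d$ grows.

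\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
training set & exponent $\alpha$ & Theorem\\
\midrule
Faure & $s/d$ & \ref{thm:sobol}\\
Sobol, Niederreiter & between $s/d$ and $s/d_*$ & \ref{thm:sobol}\\
any digital net, Halton & at most $C_1s/\log d$ & \ref{thm:all}\\
Sobol, linear scrambling & between $1/(800\log_2d)$ and $C_1s/\log d$ & \ref{thm:all}, \ref{thm:lin}\\
Sobol, nested scrambling & between $1/4$ and $1/4+(s+\frac14)/d$ & \ref{thm:owen}\\
random points & $1/2+s/d$ & \ref{thm:good}\\
\bottomrule
\end{tabular}
\caption{The best algorithm has worst-case error $N^{-\alpha+o(1)}$ on $\B^s$. The constant $C_1$ is absolute, and $d_*\sim d/\log_2d$ for Sobol points.}
\label{tab:main}
\end{table}

In more detail, we establish the following.
\begin{itemize}
\item The Sobol, Niederreiter, Faure and Halton sequences suffer from the curse of dimensionality, whatever the architecture, activation function and optimizer. So does every digital net. This includes linearly scrambled Sobol points, a common default \cite{Owen26}, for which the exponent has exact order $1/\log d$.
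\item The difficulty with ReLU lies in the points. For $d\ge9$ the worst generalization gap of one ReLU neuron is larger for Sobol points than for random points by a power of $N$. For one sigmoid neuron this holds for $d\ge3$.
\item Owen's nested scrambling removes the curse but recovers only about half of the exponent. For all $d\ge2$ and $s\ge1$, digital nets with either scrambling are worse than random points by a power of $N$.
\item Random points attain the optimal exponent, as do suitable low-discrepancy sets.
\end{itemize}
The main observation is that the digits of Sobol points obey parity checks with very few terms, and that such a check can be turned into a map of small Barron norm which vanishes on the whole training set.

Section \ref{sec:2} describes the learning problem and the training sets. Section \ref{sec:3} contains the theorems and their proofs, and section \ref{sec:4} works out examples in specific dimensions.

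\section{The learning problem}\label{sec:2}
\subsection{Problem setup}
Let $d\ge2$, $Y=[0,1]^d$, $\e(x)=\exp(2\pi ix)$ and $\e_\xi(y)=\e(\xi\cdot y)$. For $f:Y\to\mathbb C$ put
\[
\|f\|_{B^s}=\inf\Big\{\int_{\R^d}(1+|\xi|)^s\,d|\nu|(\xi):\ f=\int_{\R^d}\e_\xi\,d\nu(\xi)\text{ on }Y\Big\},
\]
where $\nu$ ranges over complex measures. This norm is submultiplicative and dominates the supremum norm. The class $\B^s$ consists of the real-valued $f$ with $\|f\|_{B^s}\le1$. We assume $s\ge1$ unless stated otherwise.

The class $\B^1$ is Barron's class for sigmoid networks \cite{Bar}, and $\B^2$ plays the same role for ReLU networks \cite{KB}. For $s\ge d$ the class is bounded in $C^d(Y)$, so its members satisfy the regularity hypothesis of \cite{MR}.

As in \cite{MR}, the errors of a surrogate are
\[
\er_G=\int_Y|\map-\map^*|\,dy,\qquad \er_T=\frac1N\sum_{y\in\train}|\map(y)-\map^*(y)|.
\]
We measure the quality of a training set by
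\[
\er_s(\train)=\sup\big\{\|f\|_{L^1(Y)}:\ f\in\B^s,\ f=0\text{ on }\train\big\}.
\]
Up to a factor of two, this is the worst-case generalization error of the best algorithm that uses $\train$. Indeed, the maps $\pm f$ produce the same data, so every algorithm, even a randomized one, has expected error at least $\|f\|_{L^1}$ on one of them. Conversely, if $\map,\map^*\in\B^s$ and $\er_T=0$, then $\er_G\le2\er_s(\train)$.

The positive constants $c,C$ may depend on $d$, $s$ and the parameters $b,t,\kappa_j$ introduced below, but never on $N\ge2$. By \cite[Theorem 1.4]{Voi}, every set of $N$ points satisfies
\begin{equation}\label{eq:opt}
\er_s(\train)\ge cN^{-1/2-s/d}.
\end{equation}
We write $Q_\train g$ for the average of $g$ over $\train$, and $Z_\train g=Q_\train g-\int_Yg$. The subscript is omitted when it is clear.

\subsection{Digital training sets}
Let $b$ be a prime, and write $y_j=\sum_{i\ge1}y_{j,i}b^{-i}$ for the coordinates of a point. In a \emph{digital sequence}, the point with index $n=\sum_{k\ge1}n_kb^{k-1}\ge0$ has the digits
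\[
y_{j,i}=\delta_{j,i}+\sum_{k\ge1}c_{j,i,k}\,n_k\quad\text{in }\F_b.
\]
The generating matrices $(c_{j,i,k})_{i,k}$ and the digital shift $\delta$ are arbitrary. We call the first $N=b^m$ points a \emph{digital net}.

A set of $b^m$ points is a \emph{$(t,m,d)$-net} if the digits $y_{j,i}$, $i\le L_j$, of a uniformly chosen point are independent and uniform whenever $L_1+\dots+L_d\le m-t$. For the Sobol, Niederreiter and Faure sequences, the first $b^m$ points form such a net with $t$ independent of $m$. Their star discrepancy is $O((\log N)^{d-1}/N)$ \cite{Nie}.

\begin{definition}
A \emph{digit relation} for $\train$ is a nonzero, finitely supported array $(h_{j,i})$ over $\F_b$ such that $\sum h_{j,i}y_{j,i}$ is constant on $\train$. Its \emph{weight} is the number of nonzero entries. Its \emph{depth} is the largest $i$ that occurs among them.
\end{definition}

Encode the rows of the generating matrices as formal series $\rho_{j,i}(z)=\sum_kc_{j,i,k}z^{-k}$. Then a nonzero array $h$ is a relation for the first $b^m$ points if
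\begin{equation}\label{eq:rel}
\sum h_{j,i}\,\rho_{j,i}(z)=O(z^{-m-1}).
\end{equation}

The three classical sequences attach a monic polynomial $p_j\in\F_b[z]$ of degree $\kappa_j\ge1$ to coordinate $j$ \cite{Nie,Tez}. Our lower bound uses just one feature of their construction:
\begin{equation}\label{eq:P}
\text{for all $j$ and all $r\ge1$, there is an $i\le r\kappa_j$ with }\rho_{j,i}=p_j^{-r}.
\end{equation}
Niederreiter's rows are by definition $z^kp_j^{-r}$ with $0\le k<\kappa_j$, listed by increasing $r$. Faure's sequence is the case $b\ge d$, $p_j=z-j+1$.

For Sobol's sequence $b=2$, and the first coordinate has $\rho_{1,i}=z^{-i}$, so $p_1=z$. In any other coordinate the matrix is upper triangular with unit diagonal. Dropping $j$ and writing $p=z^\kappa+a_1z^{\kappa-1}+\dots+a_\kappa$, the recurrence for the direction numbers \cite{BF} reads
\[
c_{i,k}+a_1c_{i,k-1}+\dots+a_\kappa c_{i,k-\kappa}=c_{i-\kappa,k-\kappa}\qquad(k>\kappa),
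\]
with right-hand side zero for $i\le\kappa$. Thus $p\rho_\kappa=1$, and $p\rho_i=\rho_{i-\kappa}$ for $i>\kappa$. Hence $\rho_{r\kappa}=p^{-r}$, and \eqref{eq:P} holds for every choice of initial direction numbers.

We define
\[
d_*=\sum_{j=1}^d\frac1{\kappa_j}.
\]
For Faure's sequence $d_*=d$. Sobol's sequence takes the primitive polynomials in order of degree. There are $\varphi(2^\kappa-1)/\kappa=2^{\kappa(1-o(1))}$ of degree $\kappa$, so $\kappa_j\sim\log_2j$ and $d_*\sim d/\log_2d$.

The \emph{Halton sequence} expands coordinate $j$ in the $j$-th prime base $b_j$. Its point with index $n\ge0$ is determined by $n=\sum_iy_{j,i}b_j^{i-1}$ for each $j$.

\subsection{Scrambling}
A \emph{nested scrambling} applies to each digit $y_{j,i}$ a permutation of $\F_b$ that depends on $j$ and on $(y_{j,1},\dots,y_{j,i-1})$. In Owen's scrambling these permutations are independent and uniform \cite{Owen98}.

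In base two, Matou\v sek's \emph{linear scrambling} \cite{Mat} replaces the digit vector $x$ of coordinate $j$ by $M_jx+\delta_j$. Here $M_j$ is lower triangular with unit diagonal, and the entries below the diagonal and those of $\delta_j$ are independent fair bits. A linearly scrambled digital net is again a digital net.

Under both randomizations each point is uniform, and pairs of points have the same law. Owen's variance bound \cite{Owen98} therefore gives, for either scrambling of a $(t,m,d)$-net in base two,
\begin{equation}\label{eq:var}
\E|Zg|^2\le2^t3^d\,\|g\|_{L^2}^2/N.
\end{equation}

\section{Analysis of the generalization error}\label{sec:3}
\subsection{From digit relations to smooth maps}
Digits are discontinuous functions. The first lemma shows that they can be smoothed at the cost of a constant factor each.

\begin{lemma}\label{lem:smooth}
Expand coordinate $j$ in any base $b_j\ge2$, and let
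\[
\Theta(y)=\theta+\sum_{(j,i)\in I}\alpha_{j,i}\,y_{j,i},\qquad \theta,\alpha_{j,i}\in\R.
\]
Suppose that $|I|\le w$, that $b_j^i\le K$ for $(j,i)\in I$, and that $\int_Y\e(\Theta)=0$. Then there is a smooth function $F$ with
\[
0\le F\le1-\cos2\pi\Theta,\qquad \int_YF\ge e^{-4\pi w},\qquad\|F\|_{B^s}\le C_sA^wK^s,
\]
where $A$ is absolute. Moreover, $F$ vanishes wherever one of the digits in $I$ is ambiguous.
\end{lemma}

\begin{proof}
We may assume $\alpha_{j,i}\in[0,1)$. Let $\psi$ be the $1$-periodic function with $\psi(0)=0$ and
\[
\psi(x)=\exp\big(-1/\sqrt{x(1-x)}\big),\qquad0<x<1.
\]
It is smooth, all its derivatives vanish at the integers, and $\int_0^1\log\psi=-\pi$. Set
\[
\Psi(y)=\prod_{(j,i)\in I}\psi(b_j^{i-1}y_j)\,\psi(b_j^iy_j),\qquad G=1-\cos2\pi\Theta,\qquad F=\Psi G.
\]
The function $G$ is a probability density bounded by $2$, and $\Psi\le1$. Jensen's inequality gives
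\[
\int F\ge\exp\int G\log\Psi\ge\exp\Big(2\int\log\Psi\Big)\ge e^{-4\pi w}.
\]

Where $\Psi\ne0$, the digits in $I$ are unambiguous, and in terms of fractional parts
\[
y_{j,i}=b_j\{b_j^{i-1}y_j\}-\{b_j^iy_j\}.
\]
Put $g_\beta(x)=\psi(x)\e(\beta\{x\})$. Up to unimodular constants, $\Psi$ and $\Psi\e(\pm\Theta)$ are then products of at most $2w$ functions $g_\beta(ky_j)$ with $k\ge1$ and $(1+|\beta|)k\le2K$. Integration by parts gives $|\hat g_\beta(n)|\le C_r(1+|n-\beta|)^{-r}$ for every $r$. Hence, with an absolute constant $A_0\ge1$,
\[
\sum_n|\hat g_\beta(n)|\le A_0,\qquad\sum_n(1+k|n|)^s|\hat g_\beta(n)|\le C_sK^s.
\]
Multiply out the Fourier series and use
\[
(1+|\xi_1+\dots+\xi_{2w}|)^s\le(2w)^s\sum_l(1+|\xi_l|)^s.
\]
Each of the three products has norm at most $C_s(2w)^{s+1}A_0^{2w}K^s$. We take $A=2A_0^2$.
\end{proof}

\begin{lemma}\label{lem:fool}
If $\train$ has a digit relation of weight at most $w$ and depth at most $L$, then some nonnegative $f\in\B^s$ vanishes on $\train$ and satisfies
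\[
\int_Yf\ge c_s\,e^{-C_0w}\,b^{-sL},
\]
where $C_0$ is absolute.
\end{lemma}

\begin{proof}
Let $a$ be the value of $\sum h_{j,i}y_{j,i}$ on $\train$, and identify $\F_b$ with $\{0,\dots,b-1\}$. Then $\Theta=(\sum h_{j,i}y_{j,i}-a)/b$ is an integer on $\train$, and $\int\e(\Theta)=0$ because $h\ne0$. Apply Lemma \ref{lem:smooth} with $K=b^L$ and normalize $F$.
\end{proof}

Every digital net has a relation of depth about $m/d$, by linear algebra. That relation may have weight of order $m$, in which case Lemma \ref{lem:fool} says little. We need relations that are both shallow and sparse.

\subsection{The Sobol, Niederreiter and Faure sequences}
\begin{theorem}\label{thm:sobol}
Let $\train$ consist of the first $N$ points of a Sobol, Niederreiter or Faure sequence, with any digital shift. Then
\[
c\,e^{-C\sqrt{\log N}}\,N^{-s/d_*}\le\er_s(\train)\le CN^{-s/d}.
\]
The lower bound is witnessed by a nonnegative map. For infinitely many $N$ it holds without the factor $e^{-C\sqrt{\log N}}$.
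\end{theorem}

\begin{proof}
Let $m=\lceil\log_bN\rceil$. Choose a power $q$ of $b$ with $\sqrt m\le q<b\sqrt m$, and set
\[
M=\lfloor m/q\rfloor,\qquad\ell=\lceil(M+1+d)/d_*\rceil.
\]
There are $\sum_j\lfloor\ell/\kappa_j\rfloor\ge\ell d_*-d\ge M+1$ pairs $(j,r)$ with $r\ge1$ and $r\kappa_j\le\ell$. Select $M+1$ of them. The vanishing of the coefficients of $z^{-1},\dots,z^{-M}$ amounts to $M$ linear conditions. So there are $a_{j,r}\in\F_b$, not all zero and supported on the selected pairs, with
\[
\sum a_{j,r}\,p_j^{-r}=O(z^{-M-1}).
\]
Raise this to the power $q$. The Frobenius map is additive and fixes $\F_b$, so
\[
\sum a_{j,r}\,p_j^{-rq}=O(z^{-q(M+1)})=O(z^{-m-1}).
\]
By \eqref{eq:P}, each $p_j^{-rq}$ is a row of the $j$-th matrix with index at most $q\ell$, and different pairs $(j,r)$ give different digits. By \eqref{eq:rel} we have found a digit relation for $\train$ with
\[
w\le M+1\le\sqrt m+1,\qquad L\le q\ell\le m/d_*+C\sqrt m.
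\]
Lemma \ref{lem:fool} gives the lower bound.

Alternatively, fix a common multiple $\ell$ of the $\kappa_j$ and put $M+1=\ell d_*$. For any power $q$ of $b$, let $m=q(M+1)-1$ and $N=b^m$. The same argument gives a relation of bounded weight and depth at most $(m+1)/d_*$. This proves the last assertion.

Finally, $\train$ contains a $(t,\lfloor\log_bN\rfloor,d)$-net when $N$ is large. So Lemma \ref{lem:local} below applies with $K\ge cN^{1/d}$ and gives the upper bound.
\end{proof}

\begin{remark}
Frobenius powers are a familiar source of sparse parity checks for shift registers \cite{MS}. A related self-similarity underlies Goda's result that the two-dimensional Sobol sequence is not quasi-uniform \cite{Goda}.
\end{remark}

\begin{remark}
The bad map need not change with $N$. Let $f_k$ be the map constructed for $N=2^k$, and put $\map=\frac12\sum_k\omega_kk^{-2}f_k\in\B^s$ with independent random signs $\omega_k$. The first $2^k$ data do not depend on $\omega_k$. A given deterministic algorithm therefore has error at least $\frac12k^{-2}\int f_k$ at $N=2^k$ with probability at least $1/2$. By Fatou's lemma, for some fixed $\map$ it has $\er_G\ge N^{-s/d_*-o(1)}$ infinitely often.
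\end{remark}

\subsection{Arbitrary digital nets and the Halton sequence}
Better generating matrices can destroy the relations just found. They cannot remove the curse.

\begin{theorem}\label{thm:all}
There is an absolute constant $C_1$ with the following property. If $\train$ is any digital net with $N$ points, or consists of the first $N$ Halton points, then
\[
\er_s(\train)\ge cN^{-C_1s/\log d}.
\]
For digital nets the bound is witnessed by a nonnegative map.
\end{theorem}

\begin{proof}
\emph{Digital nets.} We argue as for the Hamming bound in coding theory. Let $N=b^m$ and $L=\lceil m/\sqrt d\rceil$. Regard the first $L$ rows of all the matrices as $dL\ge m\sqrt d$ vectors in $\F_b^m$.

If $d\le b^2$, any $m+1$ of them are dependent, and $m\le2\log N/\log d$. If $d>b^2$, put $v=\lfloor2\log N/\log d\rfloor+1\le m$. Then
\[
\binom{dL}{v}\ge(dL/v)^v\ge d^{v/2}>N,
\]
so two different sets of $v$ rows have the same sum. In both cases there is a relation of depth at most $L$ and weight at most $4\log N/\log d+2$. Lemma \ref{lem:fool} gives the lower bound $cN^{-4C_0/\log d-s/\sqrt d}$, which suffices.

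\emph{Halton points.} Denote the points by $y^n$, $0\le n<N$. Their first coordinates are distinct multiples of $2^{-m}$, where $m=\lceil\log_2N\rceil$. The function $\sin(2^m\pi y_1)$ shows that $\er_s(\train)\ge cN^{-s}$. We may therefore assume that $\log d\ge48\pi$ and that $N$ is large.

Let $T=N^{s+2}$ and $J=\{j:d/2<j\le d\}$. For $j\in J$ let $P_j=b_j^{L_j}$ be the least power of $b_j$ that is at least $T^{2/d}$. Since $b_j\ge\sqrt d$ on $J$,
\[
P:=\prod_{j\in J}P_j\ge T,\qquad w:=\sum_{j\in J}L_j\le\frac{4\log T}{\log d}+d,\qquad P_j\le K:=b_dT^{2/d}.
\]
The $P_j$ are pairwise coprime, so there are integers $a_j$ with $\sum_Ja_j/P_j=1/P$, and $a_j$ is prime to $P_j$. Put
\[
\Theta(y)=\sum_{j\in J}\frac{a_j}{P_j}\sum_{i\le L_j}y_{j,i}\,b_j^{i-1}.
\]
For uniform $y$ the inner sums are independent and uniform modulo $P_j$, so $\int\e(\Theta)=0$. At $y^n$ they are congruent to $n$, so $\Theta(y^n)\equiv n/P\pmod1$. The function $F$ of Lemma \ref{lem:smooth} thus satisfies
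\[
0\le F(y^n)\le2\pi^2N^{-2s-2},\qquad\int F\ge cN^{-16\pi(s+2)/\log d}\ge cN^{-s}.
\]
To remove the values at the training points, fix $\phi\in C_c^\infty(-1,1)$ with $\phi(0)=1$ and let
\[
H(y)=\sum_nF(y^n)\,\phi\big(2^m(y_1-y^n_1)\big).
\]
Then $F-H$ vanishes on $\train$. Also $|H|\le CN^{-2s-2}$ and $\|H\|_{B^s}\le CN^{-2s-2}N^{s+1}\le C$. For large $N$ we obtain
\[
\er_s(\train)\ge c\,e^{-4\pi w}A^{-w}K^{-s}\ge cN^{-C's/\log d-2s(s+2)/d}
\]
with $C'$ absolute. This proves the claim if $s\le\sqrt d$. If $s>\sqrt d$, the claim follows from \eqref{eq:opt}, since then $1/2+s/d\le2s/\log d$.
\end{proof}

The defect of digital nets is already visible to one neuron. Define
\[
\Delta_0(\train)=\sup_{|u|=1,\,\tau\in\R}\big|Z\,\mathbf 1_{\{u\cdot y>\tau\}}\big|,\qquad\Delta_1(\train)=\sup_{|u|=1,\,\tau\in\R}\big|Z\,(u\cdot y-\tau)_+\big|.
\]
These are the largest values of $|\er_G-\er_T|$ for $\map=0$ and one threshold or ReLU neuron $\map^*$. The first is the half-space discrepancy. It is also a lower bound for the worst gap of sigmoid neurons, which approximate thresholds. For random points both quantities are $O(N^{-1/2})$ in expectation, by the Vapnik--Chervonenkis inequality and $\Delta_1\le2\sqrt d\,\Delta_0$.

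\begin{corollary}\label{cor:neuron}
The sets of Theorem \ref{thm:sobol} satisfy
\[
\Delta_0\ge N^{-1/d_*-o(1)},\qquad\Delta_1\ge N^{-2/d_*-o(1)}.
\]
Every digital net satisfies $\Delta_0,\Delta_1\ge cN^{-2C_1/\log d}$.
\end{corollary}

\begin{proof}
Write $\e_\xi(y)=g(u\cdot y)$ with $|u|=1$ and $g(x)=\e(|\xi|x)$. Let $a=\sqrt d$. For $|x|\le a$,
\begin{align*}
g(x)&=g(-a)+\int_{-a}^ag'(\tau)\mathbf 1_{\{x>\tau\}}\,d\tau\\
&=g(-a)+g'(-a)(x+a)_++\int_{-a}^ag''(\tau)(x-\tau)_+\,d\tau.
\end{align*}
Hence $|Z\e_\xi|\le C(1+|\xi|)^s\Delta_{s-1}$ for $s=1,2$, and so $|Zf|\le C\Delta_{s-1}$ on $\B^s$. The nonnegative maps of Theorems \ref{thm:sobol} and \ref{thm:all} have $|Zf|=\|f\|_{L^1}$.
\end{proof}

\subsection{Linear scrambling}
We now show that the order $1/\log d$ is sharp for digital nets. Put
\[
\Omega(\train)=\sup\{|Z\e_\xi|:\xi\in[-N,N)^d\}.
\]
If $f\in\B^s$ vanishes on $\train$, then $\|f^2\|_{B^1}\le1$ and $\int f^2=|Z(f^2)|$. Frequencies outside the box contribute at most $2/N$, so
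\begin{equation}\label{eq:square}
\er_s(\train)^2\le\Omega(\train)+2/N.
\end{equation}
The box contains too many frequencies for the variance bound \eqref{eq:var} to control $\Omega$. The next lemma supplies higher moments.

\begin{lemma}\label{lem:affine}
Let $G_1,\dots,G_p:\F_2^n\to\mathbb C$ satisfy $|G_a|\le1$ and $|\hat G_a|\le\eta\le1$, where the Fourier coefficients are normalized as averages. Let $u_1,\dots,u_p\in\F_2^L$ be such that the vectors $(1,u_a)$ have rank $p-r$. If $\Lambda:\F_2^L\to\F_2^n$ is a uniformly random affine map, then
\[
\Big|\E\prod_{a=1}^pG_a(\Lambda u_a)\Big|\le\eta^{\max(p-2r,0)}.
\]
\end{lemma}

\begin{proof}
Let the rows of the $r\times p$ matrix $H$ be a basis of the linear dependencies among the $(1,u_a)$. The tuple $x_a=\Lambda u_a$ is uniform on the solutions of $\sum_aH_{ka}x_a=0$, $1\le k\le r$.

Choose a set $T$ of column indices of $H$ that maximizes $|T|-2\rk T$. The maximum is at least $\max(p-2r,0)$, and
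\[
|T\setminus U|\ge2(\rk T-\rk U)\qquad\text{for all }U\subset T.
\]
Edmonds' base packing theorem \cite{Edm} says that this condition is equivalent to $T$ containing two disjoint bases of its span.

Condition on the $x_a$ with $a\notin T$. The remaining $x_a$ are uniform on a coset of the solution space of a system $H'$ with $\rk T$ independent rows, whose columns have the same dependencies as the columns of $H$ in $T$. By Fourier expansion, the conditional expectation is at most
\[
\sum_{\zeta\in(\F_2^n)^{\rk T}}\ \prod_{a\in T}\Big|\hat G_a\Big(\sum_kH'_{ka}\zeta_k\Big)\Big|
\]
in modulus. Bound each of the $|T|-2\rk T$ factors outside the two bases by $\eta$. As $\zeta$ varies, the arguments of the factors in either basis run once through $(\F_2^n)^{\rk T}$. By Cauchy--Schwarz and Parseval, the remaining sum is at most one.
\end{proof}

\begin{theorem}\label{thm:lin}
Let $\train$ be a linearly scrambled $(t,m,d)$-net in base two, for instance the first $N=2^m$ Sobol points after linear scrambling. Then
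\[
\E\,\er_s(\train)\le CN^{-1/(800\log_2d)}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: moments at one frequency.} The function $\e_\xi$ is a product of functions of single digits. The larger modulus of the two Fourier coefficients of the factor belonging to $y_{j,i}$ is
\[
\eta_{j,i}=\max\big(|\cos\pi\xi_j2^{-i}|,|\sin\pi\xi_j2^{-i}|\big)\in[2^{-1/2},1].
\]
Let $\eta_j=\prod_i\eta_{j,i}$ and $\eta(\xi)=\prod_j\eta_j$. We claim that for even $p$,
\begin{equation}\label{eq:mom}
(\E|Z\e_\xi|^p)^{1/p}\le C_p\max\big(\eta(\xi),1/N\big)^{1/2}.
\end{equation}
Since $|\int\e_\xi|\le\eta(\xi)$, it suffices to prove this for $Q\e_\xi$.

Choose integers $0\le L_j\le\log_2(1/\eta_j)$ whose sum is as large as possible subject to $\sum L_j\le m-t$. Then
\[
2^{-\sum L_j}\le\max\big(2^d\eta(\xi),2^t/N\big),\qquad\prod_{i>L_j}\eta_{j,i}\le2^{L_j/2}\eta_j\le2^{-L_j/2}.
\]
Draw $y^1,\dots,y^p$ independently and uniformly from the unscrambled net, and let $\tilde y^a$ be their images. Then $\E|Q\e_\xi|^p$ is the expectation of $\prod_j\prod_a\e((-1)^a\xi_j\tilde y^a_j)$. Once the $y^a$ are fixed, the expectation over the scrambling factorizes over $j$.

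In coordinate $j$, let $u_{j,a}\in\F_2^{L_j}$ be the first $L_j$ digits of $y^a_j$, and let $p-r_j$ be the rank of the vectors $(1,u_{j,a})$. Condition on all of $M_j$ and $\delta_j$ except the entries $(M_j)_{il}$ with $l\le L_j<i$ and $\delta_{j,i}$ with $i>L_j$. The first $L_j$ digits of $\tilde y^a_j$ are now fixed. Its later digits are a fixed vector, depending on $a$, plus $\Lambda u_{j,a}$, where $\Lambda$ is a uniformly random affine map.

Translation and conjugation preserve the moduli of Fourier coefficients. Apply Lemma \ref{lem:affine} to the next $n$ digits and let $n\to\infty$. The $j$-th factor is then at most $2^{-L_j(p-2r_j)/2}$ in modulus.

By the net property, all the $u_{j,a}$ are independent and uniform. Given its predecessors, $u_{j,a}$ lies in their affine span with probability at most $2^{p-L_j}$. Hence $\E2^{L_jr_j}\le(1+2^p)^p$, and
\[
\E|Q\e_\xi|^p\le(1+2^p)^{pd}\,2^{-p\sum L_j/2}.
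\]
This proves \eqref{eq:mom}.

\emph{Step 2: few frequencies have large $\eta$.} Write $\xi=k+\theta\in[-N,N)^d$ with $k\in\mathbb Z^d$ and $\theta\in[0,1)^d$. Let $\beta_{j,0},\dots,\beta_{j,m}$ be the binary digits of $k_j\bmod2N$, starting with the least significant. Let $v(k)$ count the pairs $(j,l)$ with $1\le l\le m$ and $\beta_{j,l}\ne\beta_{j,l-1}$. For such a pair $\{\xi_j2^{-l-1}\}\in[\frac14,\frac34)$, so
\[
\eta_{j,l+2}^2=\tfrac12\big(1+|\cos\pi\xi_j2^{-l-1}|\big)\le\tfrac12(1+2^{-1/2})\le2^{-2/9}.
\]
Thus $\eta(\xi)\le2^{-v(k)/9}$.

Put $\varepsilon=1/(20\log_2d)$, and call $k$ \emph{simple} if $v(k)\le\varepsilon m$. The number of simple $k$ is at most
\[
2^d\sum_{i\le\varepsilon m}\binom{dm}{i}\le2^d(ed/\varepsilon)^{\varepsilon m}\le2^dN^{1/2}.
\]

\emph{Step 3: the supremum.} Taylor expansion in $\theta$ gives
\[
\sup_\theta|Z\e_{k+\theta}|\le\sum_{\gamma\in\mathbb N_0^d}\frac{(2\pi)^{|\gamma|}}{\gamma!}\,|Z(y^\gamma\e_k)|.
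\]
By \eqref{eq:var}, the right side has mean square at most $C/N$. Summing the squares shows that the simple $k$ contribute at most $CN^{-1/4}$ to $\E\Omega$.

For all other $k$, the right side of \eqref{eq:mom} is at most $C_pN^{-\varepsilon/18}$. The map $\xi\mapsto Z\e_\xi$ is $4\pi\sqrt d$-Lipschitz, so at a cost of $C/N$ we may restrict $\xi$ to the $(2N^2)^d$ points of $N^{-1}\mathbb Z^d$ in the box. These frequencies contribute at most $C_pN^{2d/p-\varepsilon/18}$. A large $p$, depending only on $d$, gives $\E\Omega\le CN^{-\varepsilon/20}$. The theorem follows from \eqref{eq:square}.
\end{proof}

\subsection{Nested scrambling}
Nested scrambling destroys the sparsity of a relation, but the relation still factorizes over the coordinates. The lower bound below splits it into two halves, as is done for lattices in \cite{BKUV}.

\begin{theorem}\label{thm:owen}
If $\train$ is obtained from a digital net by any nested scrambling, including the identity, then
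\[
\er_s(\train)\ge cN^{-\lceil d/2\rceil/(2d)-s/d}.
\]
If $\train$ is an Owen-scrambled $(t,m,d)$-net in base two, then
\[
\E\,\er_s(\train)\le C(\log N)^{d/4}N^{-1/4}.
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $L=\lfloor m/d\rfloor+1$ and $K=b^L\le bN^{1/d}$. As $dL>m$, the unscrambled net has a relation of depth at most $L$. In each coordinate the scrambling permutes the $K$ grid intervals of length $1/K$. So there are unimodular functions $W_j$, constant on these intervals, with $\prod_jW_j(y_j)=1$ on $\train$ and $\prod_j\int W_j=0$. With $a=\lceil d/2\rceil$, put
\[
U=\prod_{j\le a}W_j(y_j),\qquad V=\prod_{j>a}\overline{W_j(y_j)},\qquad F=(U-V)\prod_{j=1}^d\psi(Ky_j).
\]
Then $F$ vanishes on $\train$. Since $U$ and $V$ are orthogonal and constant on grid cubes,
\[
\int|F|=\Big(\int_0^1\psi\Big)^d\int|U-V|\ge\Big(\int_0^1\psi\Big)^d\,\frac12\int|U-V|^2=\Big(\int_0^1\psi\Big)^d.
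\]

The function $g=W_j\,\psi(K\cdot)$ is smooth and periodic, with $\|g^{(r)}\|_{L^2}\le C_rK^r$. By Cauchy--Schwarz and Parseval,
\[
\sum_n(1+|n|/K)^s|\hat g(n)|\le C\sqrt K.
\]
For $g=\psi(K\cdot)$ the same sum is at most $C$. As $1+|k|\le K\prod_j(1+|k_j|/K)$, it follows that $\|F\|_{B^s}\le CK^{s+a/2}$. The real or the imaginary part of $F$ gives the bound.

\emph{Upper bound.} In one coordinate, expand $\e(\xi_jx)=c_0+\sum_Ic_Ih_I(x)$, where $h_I=\pm1$ on the two halves of the dyadic interval $I$ and $h_I=0$ elsewhere. The modulus $|c_I|$ depends on $I$ only through its length, and it is $O(|\xi_j||I|)$. If $\sigma$ denotes the scrambling of this coordinate, then
\[
\e(\xi_j\sigma(x))=c_0+\sum_IX_{j,I}\,h_I(x),\qquad X_{j,I}=\omega_I\,c_{\sigma(I)}.
\]
Here the $\omega_I$ are independent signs, and $\sigma(I)$ depends only on the signs of longer intervals. Ordered by decreasing length, the $X_{j,I}$ are therefore martingale differences with deterministic moduli. Include $X_{j,0}=c_0$ among them. Azuma's inequality gives, for $p\ge2$ and deterministic $a_I$,
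\[
\Big(\E\Big|\sum_Ia_IX_{j,I}\Big|^p\Big)^{2/p}\le Cp\sum_I|a_I|^2|X_{j,I}|^2
\]
with $C$ absolute.

Now $Z\e_\xi=\sum a_{I_1,\dots,I_d}\prod_jX_{j,I_j}$ is an absolutely convergent series with deterministic coefficients. Apply the last inequality in one coordinate after another, using the triangle inequality in $L^{p/2}$. By orthogonality and \eqref{eq:var},
\[
(\E|Z\e_\xi|^p)^{2/p}\le(Cp)^d\sum|a_{I_1,\dots,I_d}|^2\prod_j|X_{j,I_j}|^2=(Cp)^d\,\E|Z\e_\xi|^2\le\frac{C'p^d}N.
\]
Take $p=2+\log N$ and use the frequency grid of the previous proof. This gives $\E\Omega\le C(\log N)^{d/2}N^{-1/2}$, and \eqref{eq:square} completes the proof.
\end{proof}

\subsection{Training sets with the optimal exponent}
A random vector $X$ is \emph{$a$-subgaussian} if $\E\exp(\langle X,v\rangle^2/a^2)\le2$ for all unit vectors $v$. We use two known results.
\begin{itemize}
\item \emph{Talagrand's comparison inequality} \cite[Section 8.6]{Ver}. If $X$ is $a$-subgaussian, $\gamma$ is a standard Gaussian vector and $0\in T\subset\R^M$, then $\E\sup_{x\in T}|\langle X,x\rangle|\le Ca\,\E\sup_{x\in T}\langle\gamma,x\rangle$.
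\item \emph{Vector balancing} \cite[Theorem 1]{KRR}. For vectors $v_1,\dots,v_M$ of length at most one, there are random signs $\omega_i$ such that each partial sum $\sum_{i\le k}\omega_iv_i$ is $10$-subgaussian.
\end{itemize}

\begin{lemma}\label{lem:local}
There is an integer $R=R(d,s)$ with the following property. Let $K\ge1$ be an integer, let $\train'$ meet every closed grid cube of side $1/(RK)$, and let $\mathcal F$ be the set of $f\in\B^s$ that vanish on $\train'$. Then $\|f\|_\infty\le CK^{-s}$ on $\mathcal F$. Moreover, for all $x_1,\dots,x_M\in Y$ and every $20$-subgaussian vector $\omega$,
\begin{equation}\label{eq:compl}
\E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^M\omega_i|f(x_i)|\Big|\le CK^{-s}\sqrt{M\log(2KM)}.
\end{equation}
\end{lemma}

\begin{proof}
In each grid cube of side $1/K$, select one point of $\train'$ from each of its $R^d$ subcubes. For large $R$, Markov's inequality for derivatives shows that a polynomial of degree less than $\lceil s\rceil$ is bounded on the cube by twice its maximum modulus at these points.

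Let $P$ be the least-squares fit by such polynomials at the selected points, taken cube by cube. It reproduces polynomials, and its norm with respect to the supremum norm is at most $2R^{d/2}$. Taylor's theorem gives
\[
\|\e_\xi-P\e_\xi\|_\infty\le C\min\big(1,(|\xi|/K)^{\lceil s\rceil}\big).
\]
So the functions $u_\xi=(1+|\xi|)^{-s}(\e_\xi-P\e_\xi)$ are bounded by $C\min(K^{-s},|\xi|^{-1})$, and they are $C$-Lipschitz in $\xi$. Each $f\in\mathcal F$ equals $f-Pf$. It is thus an integral of the $u_\xi$ against measures of total variation arbitrarily close to $\|f\|_{B^s}\le1$. This proves the first claim.

By Talagrand's inequality and the Gaussian contraction principle, the left side of \eqref{eq:compl} is at most
\[
C\,\E\sup_{f\in\mathcal F}\sum_i\gamma_if(x_i)\le C\,\E\sup_\xi\Big|\sum_i\gamma_iu_\xi(x_i)\Big|.
\]
The family $\{u_\xi\}$ has a $(K^{-s}/M)$-net in the supremum norm with at most $(2KM)^C$ elements. The bound for the maximum of finitely many Gaussian variables now gives \eqref{eq:compl}.
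\end{proof}

The second part of the next theorem uses repeated subgaussian halving, as in Bansal and Jiang \cite{BJ}, with Nikolov's device of handling one coordinate by partial sums \cite{Nik}.

\begin{theorem}\label{thm:good}
If $\train$ consists of $N$ independent uniform points, then
\[
\E\,\er_s(\train)\le C\Big(\frac{\log N}N\Big)^{1/2+s/d}.
\]
For every power of two $N$ there is also a set $\train$ of $N$ points whose star discrepancy $D_N^*$ and error satisfy
\[
D^*_N\le C\frac{(\log N)^{d-1/2}}N,\qquad\er_s(\train)\le C\sqrt{\log N}\,N^{-1/2-s/d}.
\]
\end{theorem}

\begin{proof}
We may assume that $N$ is large. In both cases $\train=\train'\cup\train''$, where Lemma \ref{lem:local} applies to $\train'$, and we use
\[
\er_s(\train)\le\sup_{f\in\mathcal F}\big|Z_{\train''}|f|\big|.
\]

\emph{Random points.} Let $\train'$ be the first $\lfloor N/2\rfloor$ points and $K=\lfloor c(N/\log N)^{1/d}\rfloor$. For small $c$, the hypothesis of Lemma \ref{lem:local} fails with probability at most $N^{-s-1}$, and in that event we use $\er_s\le1$. Otherwise condition on $\train'$. Symmetrization and \eqref{eq:compl} with independent signs bound the expected supremum by $CK^{-s}\sqrt{(\log N)/N}$.

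\emph{Low-discrepancy points.} Let $N=2n$, and let $\train'$ be the first $n$ Sobol points, so that we may take $K\asymp n^{1/d}$. To construct $\train''$, start from $n^2$ independent uniform points. Their expected star discrepancy is at most $C/n$. As above, their expected value of $\sup_{\mathcal F}|Z|f||$ is at most $CK^{-s}\sqrt{\log n}/n$. We halve this set until $n$ points remain.

Let $X=\{x_1,\dots,x_{2M}\}$ be the current set, ordered by the last coordinate, with $2M=2^\ell$. Almost surely no two points share a coordinate. Rank the points in each of the first $d-1$ coordinates, and call a product of $d-1$ dyadic ranges of ranks a \emph{block}. Let $u(x)$ be the incidence vector of $x$ with all blocks, so that $|u(x)|^2=\lambda:=(\ell+1)^{d-1}$. Apply vector balancing to
\[
v_i=\tfrac12\Big(\lambda^{-1/2}\big(u(x_{2i-1})-u(x_{2i})\big),\ \iota_i\Big),
\]
where $\iota_i$ is the $i$-th unit vector of $\R^M$. Form $X'$ by keeping $x_{2i-1}$ if $\omega_i=1$ and $x_{2i}$ otherwise. Then
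\begin{equation}\label{eq:half}
Q_{X'}g-Q_Xg=\frac1{2M}\sum_{i=1}^M\omega_i\big(g(x_{2i-1})-g(x_{2i})\big).
\end{equation}

The vector $\omega$ is $20$-subgaussian. By \eqref{eq:compl}, the expected supremum of the modulus of \eqref{eq:half} over $g=|f|$, $f\in\mathcal F$, is at most $CK^{-s}\sqrt{(\log n)/M}$.

An anchored box meets $X$ in an initial segment intersected with a disjoint union of at most $\lambda$ blocks. For its indicator $g$, the sum in \eqref{eq:half} is within $1$ of the inner product of a partial sum of the $\omega_iv_i$ with a vector of length at most $2\lambda$. Anchored boxes have at most $(2M+1)^d$ different intersections with $X$. So the expected supremum over boxes is at most $C\lambda\sqrt\ell/M\le C(\log n)^{d-1/2}/M$.

Sum both estimates over $M=n,2n,\dots,n^2/2$. By Markov's inequality, some outcome $\train''$ satisfies both resulting bounds up to a factor of three. Finally, the discrepancy of $\train$ is at most the average of the discrepancies of $\train'$ and $\train''$.
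\end{proof}

\begin{remark}
Random points are known to be optimal for a range of Sobolev classes \cite{KS}, and Voigtlaender \cite{Voi} asked whether this extends to Barron classes. Theorem \ref{thm:good} and \eqref{eq:opt} show that it does in $L^1$, up to logarithms.
\end{remark}

\begin{remark}
Since $\lceil d/2\rceil/(2d)\le1/3$, Theorems \ref{thm:owen} and \ref{thm:good} separate digital nets, scrambled or not, from random points by a factor of at least $N^{1/6-o(1)}$. This includes the range $s\ge d$, where the maps have bounded Hardy--Krause variation. There is no conflict with \eqref{eq:MR}. In that range Sobol points do reach the error $O(1/N)$, but random points do better still, because the bound $O(N^{-1/2})$ is far from sharp when the data are fitted exactly.
\end{remark}

\section{Examples}\label{sec:4}
\subsection{Sobol points in three dimensions}
Here $p_1=z$, $p_2=z+1$ and $p_3=z^2+z+1$. With $u=z^2+z$ we have, over $\F_2$,
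\[
\frac1{p_1}+\frac1{p_2}+\frac1{p_1^2}+\frac1{p_2^2}+\frac1{p_3}=\frac1u+\frac1{u^2}+\frac1{u+1}=\frac1{u^2(u+1)}=O(z^{-6}).
\]
So for every power of two $q$, the first $N=2^{6q-1}$ unshifted Sobol points satisfy
\[
y_{1,q}+y_{1,2q}+y_{2,q}+y_{2,2q}+y_{3,2q}\equiv0\pmod2.
\]
For example, $q=2$ shows that the mean-zero function
\[
\sin(4\pi y_1)\sin(16\pi y_1)\sin(4\pi y_2)\sin(16\pi y_2)\sin(16\pi y_3)
\]
is nonnegative at each of the first $2048$ points.

The relation has weight five, and $2^{2q}=(2N)^{1/3}$. Along these $N$, Lemma \ref{lem:fool}, Theorem \ref{thm:sobol} and the proof of Corollary \ref{cor:neuron} give $\er_s(\train)\asymp N^{-s/3}$ and $\Delta_0\ge cN^{-1/3}$. These are the orders of a regular grid.

\subsection{Sobol points in moderate dimensions}
The first twenty degrees $\kappa_j$ are $1,1,2,3,3,4,4$, then six fives, six sixes and a seven. For Barron's class $\B^1$, in four of the dimensions tested in \cite{MR}, we obtain the following.
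\begin{center}
\begin{tabular}{lcccc}
\toprule
$d$ & 3 & 6 & 9 & 20\\
\midrule
$d_*$ & 2.50 & 3.42 & 4.07 & 6.01\\
exponent for Sobol points, at most & 0.40 & 0.30 & 0.25 & 0.17\\
exponent for random points & 0.83 & 0.67 & 0.61 & 0.55\\
\bottomrule
\end{tabular}
\end{center}
For $d=20$ and small $\varepsilon$, a guaranteed error $\varepsilon$ thus requires more than $\varepsilon^{-6}$ Sobol points, while fewer than $\varepsilon^{-2}$ random points suffice with high probability. Also, $d_*>2$ for $d\ge3$ and $d_*>4$ for $d\ge9$. With Corollary \ref{cor:neuron}, this gives the thresholds for single neurons stated in the introduction.

\subsection{Binary digital nets}
The constant $C_1$ from our proof is large, but in base two a cheaper construction is available. Given a relation of weight $w$ and depth $L$, one of the two functions
\[
F=\prod|\sin(2^i\pi y_j)|\pm\prod\sin(2^i\pi y_j)
\]
vanishes on $\train$, where the products run over the support of the relation. The second product has mean zero, so Jensen's inequality gives $\int F\ge2^{-w}$.

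The Fourier coefficients of $|\sin\pi x|$ are $O(n^{-2})$ and have absolute sum $4/\pi$. As in Lemma \ref{lem:smooth}, this gives $\|F\|_{B^s}\le Cw^2(4/\pi)^w2^{sL}$ for $0<s<1$. For such $s$ we also have $|Z\e_\xi|\le\min(2,C|\xi|\Delta_0)\le C(|\xi|\Delta_0)^s$, and hence
\[
\Delta_0\ge c\,\big(w^{-2}(\pi/8)^w\big)^{1/s}\,2^{-L}.
\]
Let $d\ge70$, $L=\lceil m/10\rceil$ and $v=\lceil m/7\rceil$. The binary entropy function satisfies $7H_2(1/49)>1.006$, so $\binom{dL}v>2^m$ for large $m$, and there is a relation of weight at most $2v$. As $\frac27\log_2\frac8\pi+\frac1{10}<0.486$, we may take $s$ close to one and conclude that $\Delta_0\ge N^{-0.49}$ for large $N$. Thus from dimension $70$ on, \emph{every} large binary digital net has a half-space discrepancy exceeding that of random points by a power of $N$.

\section{Conclusion}
On the Barron classes, the classical low-discrepancy sequences are worse training sets than random points, and their convergence exponents tend to zero as the dimension grows. The information is missing from the data, so no choice of network or optimizer can make up for it. In high dimensions, linear scrambling raises the exponent of Sobol points to order $1/\log d$, the best order possible for digital nets, and nested scrambling raises it to about $1/4$. Low discrepancy itself is compatible with the optimal exponent, although our construction of such sets is an existence proof and not an efficient algorithm.

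These are worst-case statements for fixed $d$ and large $N$. For scrambled nets they concern guarantees that hold for all maps at once, and the bad map depends on the scrambling that was drawn. The results do not contradict the gains observed in \cite{MR} for particular maps, or the upper bounds in \cite{LMRS,KKNS} for smaller classes.

Two gaps remain. For unscrambled Sobol points, our upper and lower bounds on the exponent differ by a factor of about $\log_2d$. For Halton points, we have not determined whether the order $1/\log d$ is attained.

\end{document}
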